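# Automatic Sequences in the Wrong Base

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be $k$-automatic but not ultimately periodic, and let $\ell$ be multiplicatively independent of $k$. We show that the number of states needed to generate the first $N$ terms of $A$ in base $\ell$ is either of order $(\log N)^{d+1}$, for an integer $d\ge1$, or at least a positive power of $N$. For machines that read the least significant digit first, we determine the largest possible exponent and characterize the sequences that attain it. In particular, such a machine needs $N^{1-o(1)}$ states for the Prouhet-Thue-Morse sequence in any odd base.

*Keywords:* Automatic sequences, state complexity, automaticity, Cobham's theorem

## 1. Motivation

A table of values does not reveal the numeration system in which it was produced. Sutner and Tetruashvili [16] showed that $k^{2m-2}$ terms determine a $k$-automatic word of state complexity $m$, provided $k$ is known. When it is not, their inference algorithm tries several bases in turn. What happens when the base is wrong? By Cobham's theorem [5], if the word is not ultimately periodic and $\ell$ is multiplicatively independent of $k$, the smallest base $\ell$ machine consistent with $N$ terms grows without bound. In this paper we ask how fast.

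The size of this machine is Shallit's *automaticity* [14]. In odd bases he proved lower bounds of order $N^{1/4}$ for the Prouhet-Thue-Morse word and $N^{1/2}$ for the period-doubling word. For arbitrary aperiodic automatic words, Mol, Rampersad, Shallit and Stipulanti [12] obtained a lower bound of order $(\log\log N)^{1/4}$. They suggested that $O(\log N)$ states never suffice.

We confirm this in section 2, for both directions of reading. The optimal general lower bound has order $(\log N)^2$. Moreover, the only growth rates below a power of $N$ are $(\log N)^2,(\log N)^3,\ldots$, and the rate is determined by how often the word deviates from periodicity.

Section 3 deals with the other extreme, for machines that use reverse base $\ell$ as in [16]. There is an explicit exponent $\rho=\rho(k,\ell)$, equal to 1 for coprime bases, such that $O(N^\rho)$ states always suffice. We show that $N^{\rho-o(1)}$ states are necessary exactly for a class of words that we call wild. It includes the Prouhet-Thue-Morse and Rudin-Shapiro words. Thus a word with a two-state machine in base 2 has, in reverse base 3, the same exponent as a random word. The proof relies on the Subspace Theorem, and the $o(1)$ is ineffective.

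## 2. Prefixes and State Complexity

Throughout, $k,\ell\ge2$ are multiplicatively independent and $A$ is a $k$-automatic word over a finite alphabet $\Delta$, which we take to be a subset of $\mathbb Q$. The letter $q$ denotes a power of $\ell$. Constants, including those implied by $\ll$ and $\asymp$, may depend on $A$, $k$ and $\ell$.

A *machine* is a deterministic finite automaton with output, a PDFA in the terminology of [16]. We write $A[q,s](y)=A(qy+s)$ for a decimation. The $\ell$-kernel of a word consists of its decimations with $0\le s<q$, and these are the states of its minimal machine in reverse base $\ell$. See [1] for background.

**Definition 2.1** *The* complexity *$\mu(N)$ is the least number of states of a machine in reverse base $\ell$ that generates a word agreeing with $A$ on $[0,N)$. The* co-complexity *$\bar\mu(N)$ is defined in the same way for ordinary base $\ell$.*

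Inputs may be padded with zeros. Admitting only canonical representations would change both functions by at most a constant factor.

Two exponents measure the distance between the bases. Let $v_p$ be the $p$-adic valuation and let $\pi_k(p)=v_p(k)\log p/\log k$, a probability distribution on the primes. Set

$$\tau=1-\sum_p\min(\pi_k(p),\pi_\ell(p)),\qquad \rho=1-\min_{p\mid k}\frac{\pi_\ell(p)}{\pi_k(p)}.$$

Independence means $\pi_k\neq\pi_\ell$, so both numbers lie in $(0,1]$. They equal 1 for coprime bases and do not change when $k$ is replaced by a power of $k$. If $q\le k^i<kq$ and $k^{n_0}$ is the largest power of $k$ dividing $q$, comparing valuations gives

$$q/\gcd(q,k^i)\asymp q^\tau,\qquad q/k^{n_0}\asymp q^\rho. \tag{1}$$

Consider the matrix $M(q,Y)=(A(qy+s))_{s<q,\,y<Y}$. Its rows are prefixes of decimations and its columns are aligned blocks of length $q$. Write $R(q,Y)$ for the number of distinct rows.

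**Proposition 2.1** *If a word is generated by an $m$-state machine in ordinary or reverse base $\ell$, its $\ell$-kernel spans a space of dimension at most $m$. Hence $\mu(N),\bar\mu(N)\ge\operatorname{rank}M(q,Y)$ for $qY\le N$. If $N$ is a power of $\ell$, then*

$$\mu(N)\le|\Delta|+\sum_{q\le N}R(q,N/q). \tag{2}$$

*Proof.* In reverse base the kernel has at most $m$ elements. In ordinary base, the value of each kernel element at $y$ is a function of the state reached on input $y$.

For (2), let $A_N$ agree with $A$ on $[0,N)$ and be constant afterwards. Its decimations of stride $q\le N$ are determined by the rows of $M(q,N/q)$, and the others by their first letter. □

Since $\mu$ and $\bar\mu$ are monotone, we may assume in all upper bounds that $N$ is a power of $\ell$.

### 2.1. Defects

The following lemma is close to known results on repetitions [9] and on linear complexity [11]. We prove the form we need.

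**Lemma 2.1** *There are positive integers $P$ and $C$ with the following property. If a factor $w$ of $A$ of length at least $C(L+1)$ satisfies a recurrence $\sum_{t=0}^Lc_tw(x+t)=0$ with $c_0c_L\ne0$, then $w$ has period $P$.*

*Proof.* Write $A=\pi(W)$, where $\pi$ is a coding and $W$ is a fixed point of a $k$-uniform morphism $\sigma$. Each map $\pi\sigma^i$ induces an equivalence relation on letters, and each of these relations determines the next. After replacing $k$ by a power we may assume they coincide for all $i\ge1$. Identify equivalent letters. Then $\sigma$ and $\psi_i=\pi\sigma^i$, for $i\ge1$, are injective uniform morphisms, and $A=\psi_i(W)$. Let $m$ be the number of letters.

Let $U$ be the finite set of bi-infinite words, up to shift, that have a period at most $m$ and all of whose factors occur in $W$. There are only finitely many words of length at most $m$. Hence there is a $C_0$ such that every factor of $W$ with length at least $C_0$ and a period at most $m$ occurs in a member of $U$.

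Let $X\in U$ have period $p\le m$. A long factor of $X$ contains $\sigma(v)$ for a long factor $v$ of $W$. By injectivity $v$ has period $p$, so it occurs in some $X'\in U$. The periodic words $X$ and $\sigma(X')$ share a long factor and therefore coincide. Thus $\sigma$ maps a subset of $U$ onto $U$, and finiteness gives $\sigma(U)=U$. It follows that $\psi_i(X)$ has period $P=k\cdot m!$ for all $X\in U$ and $i\ge1$.

Now let $i\ge1$ be least with $k^i>L$. If $C$ is large, $w$ contains $\psi_i(v)$ for a factor $v$ of $W$ of length $C_0+m+P$. Two letters of $v$ at some distance $p\le m$ agree. Running the recurrence in both directions shows that $w$ has period $pk^i$. So $v$ has period $p$, and $\psi_i(v)$ has period $P$. As $|\psi_i(v)|\ge pk^i+P$, all of $w$ has period $P$. □

**Definition 2.2** *A* defect *is a position $x$ with $A(x)\ne A(x+P)$. Let $f(N)$ be the number of defects below $N$.*

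For the rest of section 2, assume $A$ is not ultimately periodic. The defects form an infinite $k$-automatic set. An infinite regular language has $\asymp n^d\lambda^n$ words of length at most $n$, for some $\lambda\ge1$ and integer $d\ge0$, see [13]. Hence

$$f(N)\asymp N^\delta(\log N)^d,\qquad 0\le\delta\le1,$$

with $d\ge1$ if $\delta=0$. We call $(\delta,d)$ the *type* of $A$.

The type does not depend on the choice of $P$. Indeed, for any fixed $p\ge1$, lemma 2.1 places a position $x$ with $A(x)\ne A(x+p)$ within bounded distance of every defect. So $f$ has the least order of growth among all candidate periods.

For example, the characteristic word of the numbers with exactly $d$ nonzero digits in base $k$ has type $(0,d)$. A uniformly recurrent word has type $(1,0)$, since its defects have bounded gaps.

**Lemma 2.2** *There is a constant $c>0$ such that $\operatorname{rank}M(q,Y)\ge c\,f(\min(Y,q^\tau))-O(1)$.*

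*Proof.* We may assume $q$ is large. Choose $i$ with $q\le k^i<kq$ and let

$$Y'=\lfloor\min(Y,\,q/\gcd(q,k^i))/k\rfloor.$$

Let $E$ be the set of $y<Y'$ such that $[k^iy,k^i(y+1))$ contains a defect.

We first show $|E|\gg f(Y')$. Take an $m$-state automaton for the defects in ordinary base $k$. Pad the expansion of a defect $x<Y'$ to length at least $m$, and factor it as $uvu'$, where $v$ labels a nonempty loop and $|vu'|\le m$. Choose $t\ge1$ with $i\le|v^tu'|<i+|v|$. Deleting the last $i$ digits of the defect $uv^tu'$ leaves an element of $E$ of the form $\lfloor x/k^e\rfloor$ with $e\le m$. Each element of $E$ arises from boundedly many $x$.

The number of distinct aligned blocks of length $k^i$ in $A$ is bounded independently of $i$. Discard $y=0$, and keep a fixed proportion of $E$ on which the triple of blocks numbered $y-1,y,y+1$ is constant. For the remaining $y$ there are defects $x_y=k^iy+z$, with $z<k^i$ fixed, such that $w(t)=A(x_y+t)$ is independent of $y$ for $|t|\le q$.

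The offsets $o_y=x_y\bmod q$ are distinct, and $(w(s-o_y))_{s<q}$ is a column of $M(q,Y)$. Discard the at most $P$ offsets $o_y\ge q-P$. Keep a fixed proportion of the others that lie in one interval of at most $q/C$ integers.

The corresponding columns are independent. Otherwise, let $o\le o'$ be the extreme offsets in a dependence. By lemma 2.1, $w$ has period $P$ on $[-o',q-1-o]$. This interval contains $0$ and $P$, whereas $w(0)\ne w(P)$. The lemma now follows from (1) and the growth of $f$. □

### 2.2. The Gap Theorem

**Theorem 2.1** *Let $A$ be $k$-automatic, not ultimately periodic, and of type $(\delta,d)$. Let $\ell$ be multiplicatively independent of $k$.*

- *If $\delta=0$, then $\mu(N)\asymp\bar\mu(N)\asymp(\log N)^{d+1}$.*
- *If $\delta>0$, then $N^{\delta\tau/(1+\tau)}\ll\mu(N),\bar\mu(N)\ll N^\delta(\log N)^{d+1}$.*

*Proof.* For the upper bounds we show $\mu(N),\bar\mu(N)\ll f(N)\log N$. Rows $s$ and $s+P$ of $M(q,N/q)$ agree unless $s$ is congruent modulo $q$ to a defect below $N$. Thus $R(q,N/q)\le P+f(N)$, and (2) applies.

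In ordinary base, the state of the minimal machine for $A_N$ after input $y$ is determined by the blocks of $A_N$ on $[qy,q(y+1))$, for all $q$. So $y$ and $y+P$ lead to the same state unless $0\le\lfloor x/q\rfloor-y\le P$ for some $q\le N$ and some defect $x$ of $A_N$. There are at most $f(N)+P$ such defects, and the bound follows.

For $\delta>0$, apply lemma 2.2 with $q\asymp N^{1/(1+\tau)}$ and $Y=\lfloor N/q\rfloor$.

For $\delta=0$ we have to combine different strides. Let $V$ be the span of the $\ell$-kernel of any word that agrees with $A$ on $[0,N)$, and let $J=\lfloor\frac12\log_\ell N\rfloor$. For $J/2\le j\le J$, call the pair $(j,y)$ *new* if column $y$ of $M(\ell^j,\ell^j)$ is not in the span of the earlier columns. In that case some element of $V$ has its first nonzero term at $y$. Hence $\dim V$ is at least the number of distinct $y$ in new pairs.

By lemma 2.2 there are $\gg J^d$ new pairs for each $j$. Columns without defects have period $P$, so at most $P$ of them are new. We thus have at least $cJ^{d+1}$ new pairs, for some $c>0$, in which $y=\lfloor x/\ell^j\rfloor$ for a defect $x<N$. Fix such an $x$ for each pair.

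A regular language with $O(n^d)$ words of length at most $n$ is a finite union of sets $u_0v_1^\star u_1\cdots v_e^\star u_e$, with $e\le d$ and all $v_i$ nonempty [17]. Apply this to the canonical ordinary base $k$ expansions of the defects. Given $\varepsilon>0$, all but $O(\varepsilon J^d+J^{d-1})$ defects below $N$ use the first loop $v_1$ at least $\varepsilon J$ times. These satisfy

$$x=\alpha k^a\,(1+O(2^{-\varepsilon J})),$$

where $a$ is an integer and $\alpha$ lies in a fixed finite set of positive reals. Discard the pairs that belong to the other defects. Discard also the pairs with $y<\ell^{\varepsilon J}$, of which there are at most $(\varepsilon J+1)f(N)+J$. For a small fixed $\varepsilon$ and large $N$, at least $cJ^{d+1}/2$ pairs survive.

Suppose two surviving pairs have the same $y$ and the same $\alpha$, with $j<j'$ and exponents $a,a'$. Then

$$\ell^{j'-j}/k^{a'-a}=1+O(2^{-\varepsilon J}).$$

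By independence the left side is not 1, so it differs from 1 by at least $\ell^{j-j'}/2$. Therefore $j'-j\gg\varepsilon J$. Each $y$ occurs in boundedly many surviving pairs, and $\dim V\gg J^{d+1}$. Proposition 2.1 completes the proof. □

For coprime bases and uniformly recurrent words the lower bound has order $\sqrt N$. This order is attained. Let $A(x)$ be the parity of the exponent of the largest power of $k$ dividing $x+1$. If $k^i\ge Y$, row $s$ of $M(q,Y)$ is determined by $s\bmod k^i$ and one further bit. So $R(q,Y)\ll\min(q,Y)$, and $\mu(N)\asymp\sqrt N$.

### 2.3. Co-Complexity

In ordinary base there is always a power saving over the trivial machine.

**Proposition 2.2** *There is a $c>0$ such that $\bar\mu(N)\ll N^{1-c}$.*

*Proof.* Let $m$ bound the number of distinct aligned blocks of $A$ of any given length $k^i$. Choose $\ell^j\le k^i<k\ell^j$ and consider an input $y\ge N/\ell^j$. The block of $A_N$ on $[qy,q(y+1))$ lies beyond $N$ for $q\ge\ell^j$. For smaller $q$ it either lies beyond $N$ or is determined by $y\bmod k^i$ and two aligned blocks of length $k^i$. Hence

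$$\bar\mu(N)\le N/\ell^j+k\ell^j(m^2+1)^j.$$

Take $j$ to be a small multiple of $\log N$. □

## 3. Words of Maximal Complexity

Reverse base behaves differently. From now on digit strings are written least significant digit first, and $\mathsf{val}(w)$ is the value of $w$ in base $k$.

**Definition 3.1** *The word $A$ is* tame *if there are a nonempty digit string $z$ and a modulus $P$ such that*

$$A(\mathsf{val}(uzwzv))=A(\mathsf{val}(uzw'zv))$$

*for all $u,v,w,w'$ with $|w|=|w'|$ and $\mathsf{val}(w)\equiv\mathsf{val}(w')\pmod P$. Otherwise $A$ is* wild.

For the sum of base $k$ digits modulo $k$, the left side is $A(\mathsf{val}(w))$ plus a constant. This word is not periodic, so it is wild. The case $k=2$ is the Prouhet-Thue-Morse word. The same argument, with $w$ enclosed in zeros, applies to the Rudin-Shapiro word. Tameness is akin to the notions of structure studied in [4, 10], but we will not need the results of those papers.

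**Theorem 3.1** *Let $A$ be $k$-automatic and $\ell$ multiplicatively independent of $k$. Then $\mu(N)\ll N^\rho$. Moreover:*

- *if $A$ is tame, then $\mu(N)\ll N^{\rho-c}$ for some $c>0$;*
- *if $A$ is wild, then $\mu(N)=N^{\rho-o(1)}$.*

The proof occupies this section. Write $n=\lfloor\log_kq\rfloor$ and let $k^{n_0}$ be the largest power of $k$ dividing $q$. By (1), $n-n_0=\rho n+O(1)$.

### 3.1. Upper Bounds

Let $q'=q/k^{n_0}$. Every row of $M(q,Y)$ has the form $(B(q'y+s))_{y<Y}$, with $B$ in the finite $k$-kernel of $A$ and $s<q'$. So $R(q,Y)\ll q^\rho$, and (2) gives $\mu(N)\ll N^\rho$.

If $A$ is tame, so is $B$, with the same $z$ and $P$. Put $n'=\lfloor\log_kq'\rfloor$ and $\lambda=\lfloor n'/3\rfloor$. Call $s$ *good* if, for every $y<Y$, the expansion of $q'y+s$ contains $z$ both within the positions $[0,\lambda)$ and within $[n'-\lambda,n')$. The proportion of strings of length $\lambda$ that avoid $z$ is exponentially small in $\lambda$. So all but $O(Yq'^{\,1-c})$ values of $s$ are good, for some $0<c\le1/3$.

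By tameness, a good row is determined by $s\bmod Pk^\lambda$ and the vector

$$\big(\lfloor(q'y+s)/k^{n'-\lambda}\rfloor\big)_{y<Y}.$$

Each coordinate is monotone in $s$ and takes $O(k^\lambda)$ values, so the vector takes $O(Yk^\lambda)$ values. Altogether $R(q,Y)\ll Yq^{\rho(1-c)}$. In (2), use this estimate for $q>N^{1-\rho c/2}$ and the bound $O(q^\rho)$ for smaller $q$. This saves a power of $N$, as claimed.

### 3.2. Prescribing Digits

For the lower bound we must separate many offsets $s<q$ by adding small multiples of $q$. We use multiples that have prescribed digits in one interval of positions and zeros in another. Eliminating digits block by block is a technique of Spiegelhofer [15]. Drmota and Spiegelhofer [6] combined it with the Subspace Theorem to handle multiples of powers of 3. Lemma 3.1 is a two-interval version of their corollary 4.1, for general bases.

We use the Subspace Theorem of Schmidt and Schlickewei in the following form, see [3]. Let $S$ be a finite set of places of $\mathbb Q$ containing $\infty$. For $v\in S$, let $L_{v,1},\ldots,L_{v,r}$ be independent rational linear forms in $r$ variables. For every $\epsilon>0$, the nonzero integer vectors $X$ with

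$$\prod_{v\in S}\prod_{i}|L_{v,i}(X)|_v\le(\max_i|X_i|)^{-\epsilon}$$

lie in finitely many rational hyperplanes.

**Lemma 3.1** *Fix $0<\varepsilon<1$ and $P\ge1$, let $\eta=\varepsilon/(200k^2)$, and let $q$ be large. Let $I,I'\subseteq[n_0+\varepsilon n,n)$ be disjoint intervals of at most $\eta n$ positions each, where $I'$ may be empty. Every assignment of base $k$ digits to $I\cup I'$ is realized by a multiple of $Pq$ in $[0,q^{1+\varepsilon})$.*

*Proof.* Regard the intervals as half-open, with upper endpoints $i<i'$. If $i'-i\ge8k\lceil\eta n\rceil$, put $\lambda=\lceil\eta n\rceil$. Otherwise, or if $I'$ is empty, cover $I\cup I'$ by one interval of length $\lambda=9k\lceil\eta n\rceil$ with the same upper endpoint, and omit the second coordinate below. In either case the endpoints are at least $n_0+8k\lambda$.

Put $T=k^{3\lambda}$ and write $\|\cdot\|$ for the distance to the nearest integer. We claim that for integers $a,a'$,

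$$\|aq/k^i+a'q/k^{i'}\|\ge T^{-3}\qquad\text{if }0<\max(|a|,|a'|)\le T. \tag{3}$$

Suppose (3) fails with $aa'\ne0$. Let $X_1=aqk^{i'-i}$ and $X_2=a'q$, and let $X_3$ be the least absolute residue of $X_1+X_2$ modulo $k^{i'}$. Then $|X_3|<k^{i'}T^{-3}\le qT^{-3}$.

Choose a prime $p\mid k$ with $v_p(q)<(n_0+1)v_p(k)$. Since $v_p(a')\le3k\lambda<i'-i$, we have

$$v_p(X_1+X_2)=v_p(q)+v_p(a')<i'v_p(k).$$

Hence $X_3\neq0$.

Let $S$ consist of $\infty$ and the primes dividing $k\ell$. Take the forms $X_1,X_2,X_1+X_2-X_3$ at primes dividing $k$, and $X_1,X_2,X_3$ elsewhere. The double product is at most $|aa'X_3|k^{-i'}<1/T$. Also $\max|X_i|\le Tq^2$, which is bounded by a fixed power of $T$. So $c_1X_1+c_2X_2+c_3X_3=0$ for one of finitely many nonzero integer triples, independent of $q$.

Now $q$ divides $c_3X_3$, and $|c_3X_3|<q$ for large $q$. Thus $c_3=0$ and $c_1ak^{i'-i}=-c_2a'$. This is impossible for large $q$, because $k^{i'-i}\ge T^2$.

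If $a'=0$, argue in the same way with the two variables $aq$ and its least absolute residue modulo $k^i$. The residue is nonzero, so its coefficient in the hyperplane vanishes, and then so does the other coefficient. The case $a=0$ is identical. This proves (3).

Consider the points $(hPq/k^i,hPq/k^{i'})$ modulo 1, for $0\le h<T^6$. By (3), their normalized exponential sums at nonzero frequencies up to $T/P$ are $O(T^{-3})$. The Erdős-Turán-Koksma inequality [7] bounds their discrepancy by $O(P/T+T^2\cdot T^{-3})$. So they meet every square of side $k^{-\lambda}$, and such a square fixes the $\lambda$ digits of $hPq$ below each endpoint. Finally, $PT^6\le q^\varepsilon$ for large $q$. □

**Lemma 3.2** *Fix $0<\varepsilon<\rho/12$ and $P\ge1$. There is a $K$ such that for large $q$ the digit positions can be partitioned into intervals $I_0,\ldots,I_K$, called* blocks*, some of them designated* inner*, as follows.*

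- *The inner blocks lie in $[\varepsilon n,n)$ and cover at least $(\rho-9\varepsilon)n$ positions.*
- *If $I$ is inner and $I'$ is any other block, then every assignment of digits to $I$, together with zeros on $I'$, is realized by a multiple of $Pq$ in $[0,q^{1+6\varepsilon})$.*

*Proof.* Let $n_1=n_0+\lceil4\varepsilon n\rceil$ and $n_2=\lceil(1+\varepsilon)(n+1)\rceil$. Take $I_0=[0,n_1)$ and $I_K=[n_2,\infty)$. Cut $[n_1,n_2)$ into $K-1=\lceil3/\eta\rceil$ intervals of length at most $\eta n$. The inner blocks are those contained in $[n_0+6\varepsilon n,n)$. This gives the first property.

For $I'=I_K$, apply lemma 3.1 to $I$ alone, noting that $q^{1+\varepsilon}\le k^{n_2}$. For $I'=I_0$, apply it to $I$ shifted down by $n_1-n_0$, and multiply the result by $k^{n_1-n_0}$. For any other $I'$, apply it to $I$ and $I'$ with $q$ replaced by the least power of $\ell$ that is at least $k^{n_2}$. This increases $n$ and $n_0$ by at most $\varepsilon n+O(1)$, so the admissible range contains $[n_1,n_2)$. In all three cases the result is below $q^{1+6\varepsilon}$. □

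### 3.3. Groups and Cubes

Assume now that $A$ is wild. It remains wild in base $k^i$: if a string $z$ witnesses tameness in base $k^i$, write it in base $k$, and $(z0)^i$ witnesses tameness there, since it contains $z$ in every alignment.

Let $\varphi(w)$ be the map on states induced by $w$ in the minimal reverse base $k$ machine, with composition from left to right. The set of maps induced by single digits has an idempotent power under multiplication of sets. After replacing $k$ by a power and minimizing again, we may therefore assume that $k\ge4$ and that every nonempty string acts like a single digit. We use section 3.2 with this $k$.

Let $\mathcal S$ be the semigroup of these maps. Choose a digit $z$ such that $e=\varphi(z)$ is an idempotent in the minimal ideal of $\mathcal S$. Then $G=e\mathcal Se$ is a group with identity $e$. Put

$$g(w)=\varphi(zwz)\in G,\qquad\text{so that}\qquad g(wzw')=g(w)g(w').$$

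Every element of $G$ is the value of $g$ at a single digit, and $g(wz)=g(w)$. For $0\le x<k^L$, write $g_L(x)$ for $g$ applied to the $L$-digit expansion of $x$.

We separate the periodic part of $g$ from the rest by means of cube groups. These originate with Host and Kra [8] and were applied to automata in [4].

**Definition 3.2** *A* $K$-cube *is a map $F:\{0,1\}^K\to\mathbb N$ of the form $F(\omega)=x+\sum_t\omega_tm_t$, where the integers $m_t$ are divisible by $|G|$. Let $Q_K\le G^{\{0,1\}^K}$ be generated by the tuples $g_L(F)$, for all $L$ and all $K$-cubes with values below $k^L$.*

The $m_t$ may be negative. Even so, every cube can be written as a sum of $K$ nonnegative integers, the $t$-th depending only on $\omega_t$.

For $\gamma\in G$, let $\gamma^{[K]}$ be the tuple with $\gamma$ at $(1,\ldots,1)$ and $e$ elsewhere. Put $H_K=\{\gamma\mid\gamma^{[K]}\in Q_K\}$. This subgroup is normal in $G$, since $Q_K$ contains the constant tuples. Restriction to a face shows that $H_{K+1}\subseteq H_K$. Let $H=\bigcap_{K\ge1}H_K$.

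**Lemma 3.3** *There is a $P_0$ such that, for every $L$, the coset $g_L(x)H$ depends only on $x\bmod P_0$. Moreover, $H\ne\{e\}$.*

*Proof.* Choose $K$ with $H=H_K$. The group $Q_K$ is invariant under the reflections $\omega_t\mapsto1-\omega_t$, so it contains $H^{\{0,1\}^K}$. Hence two of its elements that agree modulo $H$ at all vertices but one agree modulo $H$ at that vertex too.

Take cubes with all $m_t=|G|$. In the finite sequence $i\mapsto g_L(x+i|G|)H$, any $K$ consecutive terms determine the next term and the previous one. If the sequence has at least $|G|^K+K$ terms, it therefore has a period at most $|G|^K$. So $P_0=|G|\cdot(|G|^K+K)!$ works.

If $H$ were trivial, $z$ and $P_0$ would show that $A$ is tame. □

The next lemma produces cubes that act trivially at one offset and nontrivially at another.

**Lemma 3.4** *Fix $K\ge1$. There is a $c>0$ such that for all large $L$ there is a set $\mathcal A\subseteq[0,k^L)$ of size at least $ck^L$, on which $g_L=e$, with the following property. For distinct $a,a'\in\mathcal A$ and $\gamma\in H$, there are $K$-cubes $F_1,\ldots,F_r$ such that all $F_i+a$ and $F_i+a'$ have values below $k^L$ and*

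$$\prod_ig_L(F_i+a)=e,\qquad\prod_ig_L(F_i+a')=\gamma^{[K]}. \tag{4}$$

*Proof.* Since $g(wz)=g(w)$, there is an $L_2$ such that the tuples $g_{L_2}(F)$ already generate $Q_K$, and likewise for $Q_{K+1}$. Write $L=L_1+L_2+3$.

For $x<k^{L_1}$ and $y<k^{L_2}$, let $\langle x,y\rangle$ be the value of the string $x\,z\,y\,z\,1$, where $x$ and $y$ are written with $L_1$ and $L_2$ digits. It lies in $[k^{L-1},2k^{L-1})$, and

$$g_L(\langle x,y\rangle)=g_{L_1}(x)\,g_{L_2}(y)\,g(1). \tag{5}$$

For $a,a'<k^{L_1}$, let $Q(a,a')\le Q_K\times Q_K$ be generated by the pairs $(g_L(F+a),g_L(F+a'))$, where $F$ is a cube with values below $3k^{L-1}$. Using the cubes $\langle x,F\rangle-a'$ and (5), we see that the second projection contains the constants and all tuples $g_{L_2}(F)$. So it is all of $Q_K$, and

$$\mathcal N=\{\,Y\mid(e,Y)\in Q(a,a')\,\}$$

is normal in $Q_K$. Call $a'$ *bad for* $a$ if $\gamma^{[K]}\notin\mathcal N$ for some $\gamma\in H$. If $a'$ is not bad, (4) can be achieved, since inverses in a finite group are positive powers.

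We claim that $a'$ is not bad if $Q(a,a')=Q(a,a'')$ for some $a''\ne a'$ below $k^{L_1}$. Let $\theta:Q_K\to Q_K/\mathcal N$ be the quotient map and $p=|a''-a'|$. Comparing generators with the same first component gives

$$\theta(g_L(E))=\theta(g_L(E+p))$$

for all cubes $E$ with values in $[k^{L-1},2k^{L-1})$.

Choose $0\le x<p$ such that $p$ divides $x+k^{L_1+1}$. Then $\langle x,F+1\rangle$ is a translate of $\langle0,F\rangle$ by a multiple of $p$. By (5),

$$\theta(g_{L_2}(F+1))=\theta(\kappa)\,\theta(g_{L_2}(F)),\qquad\kappa=g_{L_1}(x)^{-1}g_{L_1}(0),$$

whenever $F$ and $F+1$ have values in $[0,k^{L_2})$. As $\kappa^{|G|}=e$, translation by a multiple of $|G|$ within this range leaves $\theta(g_{L_2}(F))$ unchanged.

Thus the faces $\omega_{K+1}=0$ and $\omega_{K+1}=1$ have the same image under $\theta$ for a set of generators of $Q_{K+1}$, and hence for all its elements. Applied to $\gamma^{[K+1]}$, this gives $\gamma^{[K]}\in\mathcal N$ and proves the claim.

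Consequently, the number of values that are bad for a given $a$ is at most the number $C$ of subgroups of $Q_K\times Q_K$. At least $k^{L_1-3}$ numbers $a<k^{L_1}$ satisfy $g_L(a)=e$: take the strings $wzbz0^{L-L_1}$ with $w$ arbitrary, and choose the digit $b$ suitably. Join two such numbers if one is bad for the other. This graph has average degree at most $2C$, so it has an independent set $\mathcal A$ of size at least $k^{L_1-3}/(2C+1)$. □

### 3.4. Separating Decimations

We need the discrepancy bound of Babai, Nisan and Szegedy [2] for generalized inner products, in a modular version. Let $\omega=(\omega_1,\ldots,\omega_K)$, where each $\omega_t$ is an $h\times M$ array of bits. For $1\le i\le h$ put

$$\nu_i(\omega)=\sum_{m=1}^M\prod_{t=1}^K\omega_t(i,m)\pmod h.$$

A *cylinder intersection* is a set $Z_1\cap\cdots\cap Z_K$ where membership in $Z_t$ does not depend on $\omega_t$.

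**Lemma 3.5** *Fix $K$, $h$ and $\beta>0$. For large $M$, the map $\nu=(\nu_1,\ldots,\nu_h)$ takes all values in $(\mathbb Z/h)^h$ on every cylinder intersection $Z$ of density at least $\beta$.*

*Proof.* Let $\chi$ be a nontrivial character of $(\mathbb Z/h)^h$, with frequencies $c_1,\ldots,c_h$. Apply Cauchy-Schwarz $K$ times, each time duplicating one variable $\omega_t$ and removing the indicator of $Z_t$. The resulting average factors over the array entries. For independent uniform bits, $\prod_t(b_t-b'_t)$ is nonzero with probability $2^{-K}$, and is then equally likely to be $1$ or $-1$. Hence

$$\big|\mathbb E\,1_Z\,\chi(\nu)\big|^{2^K}\le\prod_{i=1}^h\big(1-2^{-K}(1-\cos(2\pi c_i/h))\big)^M.$$

The right side tends to 0, and the claim follows by Fourier inversion. □

*Proof of the lower bound in theorem 3.1.* Write $H=\{\gamma_1,\ldots,\gamma_h\}$. Since $h>1$ and the machine is minimal, there are strings $u,v$ such that the output of $\varphi(u)\gamma\varphi(v)$, applied to the initial state, is not constant for $\gamma\in H$. Put $P=P_0k^{|u|+1}$.

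Fix $0<\varepsilon<\rho/12$ and take $K$ from lemma 3.2. Take $L$ and $\mathcal A$ from lemma 3.4, with $L$ so large that $|\mathcal A|\ge k^{(1-\varepsilon)(L+1)}$ and $k^L>K+2$. Two further constants, first $M$ and then $D$, are chosen sufficiently large below. None of these depends on $q$, which we assume to be large. Choose $r$ with $k^r\asymp q^{1+7\varepsilon}$, and let $x_*=\mathsf{val}(uz\,z^r\,zv)$.

*The offsets.* Lay out each inner block as a buffer of $L$ positions, followed by as many *windows* of $L$ positions as fit. The windows are separated and enclosed by single *marker* positions. Let $W$ be the total number of windows. A greedy choice gives a code in $\mathcal A^W$ with Hamming distance greater than $D$ and size at least

$$|\mathcal A|^W/(W|\mathcal A|)^{D}\ge q^{\rho-11\varepsilon}.$$

Turn each codeword into an offset $s<q$ by writing its entries into the windows. All other digits are zero, except that a bounded number of lowest digits are chosen to make $s\equiv x_*\pmod P$.

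Let $s\ne s'$ be two such offsets. We will find $y$ with $A(qy+s)\ne A(qy+s')$, both arguments being below $q^{1+8\varepsilon}$.

*The test points.* There are an inner block $I$ and distinct $a,a'\in\mathcal A$ such that at least $D/((K+1)k^{2L})$ windows of $I$ contain $a$ in $s$ and $a'$ in $s'$. For each pair $(i,m)$ with $i\le h$ and $m\le M$, in lexicographic order, assign to the next such windows a list of cubes satisfying (4) for $\gamma_i$. This is possible if $D$ is large enough. These cubes are evaluated at $(\omega_1(i,m),\ldots,\omega_K(i,m))$.

Renumber the blocks other than $I$ as $I_1,\ldots,I_K$, and split each cube into its $K$ nonnegative summands. Lemma 3.2 provides multiples $d_t(\omega_t)<q^{1+6\varepsilon}$ of $Pq$ such that:

- on $I$, the number $d_t(\omega_t)$ contains the $t$-th summand of each cube in that cube's window, and zeros elsewhere;
- on $I_t$, all its digits are zero.

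We add two fixed multiples of $Pq$. Let $d$ be the least one that is at least $k^{|u|+1+r}\mathsf{val}(zv)$. By lemma 3.2, choose $d'<q^{1+6\varepsilon}$ so that the parts of $d$ and $d'$ on $I$ add up, modulo $k^{|I|}$, to the string with $z$ at the markers and zeros elsewhere. Define

$$qy(\omega)=d+d'+\sum_td_t(\omega_t),\qquad x(\omega)=qy(\omega)+s,\qquad x'(\omega)=qy(\omega)+s'.$$

Both $x$ and $x'$ exceed $k^{|u|+1+r}\mathsf{val}(zv)$ by less than $k^r$, and both are congruent to $x_*$ modulo $P$. So both have expansions of the form $uzwzv$, with $|w|=r$ and $\mathsf{val}(w)\equiv\mathsf{val}(z^r)\pmod{P_0}$. They are below $q^{1+8\varepsilon}$, and lemma 3.3 gives

$$g(w)\in H. \tag{6}$$

Truncate the top block at the common length of these expansions.

*Fixing the other blocks.* Each of $x$ and $x'$ is a sum of $K+3$ numbers, so all carries are at most $K+2$. Define the *color* of $I_t$ to be the following table. For each of the two sums and each possible incoming carry, it lists the outgoing carry and the image under $\varphi$ of the resulting digits on $I_t$.

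The number of colors is bounded in terms of $A$ and $K$. Since $d_t$ vanishes on $I_t$, the color of $I_t$ does not depend on $\omega_t$. Hence all colors are constant on some cylinder intersection $Z$ whose density is bounded below independently of $M$ and $q$. We choose $M$ so that lemma 3.5 applies to this density.

On $Z$ the carry into $I$ is constant, and the buffer absorbs it. No window overflows, so the carry out of $I$ is constant as well. Therefore, for both $x$ and $x'$, the digits below the first marker of $I$ induce a fixed map, and so do the digits above the last marker.

It remains to multiply the values of $g$ over the windows of $I$. Windows without a cube contribute $e$. By (4), the product is $e$ for $x$, so $A(x(\omega))$ is constant on $Z$. For $x'$ the product is

$$\gamma(\omega)=\gamma_1^{\nu_1(\omega)}\cdots\gamma_h^{\nu_h(\omega)},$$

which takes every value in $H$ on $Z$ by lemma 3.5.

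At one point of $Z$, factor the value $g(w)$ belonging to $x'$ as $\alpha\,\gamma(\omega)\,\alpha'$, by cutting $w$ at the outer markers of $I$. Then $\alpha H\alpha'=H$, by (6) and normality. Throughout $Z$, the expansion of $x'$ induces the map

$$\varphi(u)\,\alpha\,\gamma(\omega)\,\alpha'\,\varphi(v).$$

By the choice of $u$ and $v$, the value $A(x'(\omega))$ is not constant on $Z$. So $A(x(\omega))\ne A(x'(\omega))$ for some $\omega$, as required.

*Counting states.* Let $q$ be the largest power of $\ell$ with $q^{1+8\varepsilon}\le N$. Our offsets, written with $\log_\ell q$ digits, lead to distinct states in any reverse base $\ell$ machine that is correct below $N$. Thus

$$\mu(N)\ge q^{\rho-11\varepsilon}\gg N^{(\rho-11\varepsilon)/(1+8\varepsilon)}$$

for large $N$. Since $\varepsilon$ is arbitrarily small, the theorem follows. □

## 4. Inferring the Base

Suppose an inference algorithm returns machines consistent with longer and longer prefixes of a fixed automatic word that is not ultimately periodic. In a correct base, machines of bounded size exist. In any independent base, theorem 2.1 forces $\gg(\log N)^2$ states, whatever the algorithm, and a positive power of $N$ if the word is uniformly recurrent.

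The direction of reading also affects the exponent. For the Prouhet-Thue-Morse and Rudin-Shapiro words in any odd base $\ell\ge3$ we have

$$\mu(N)=N^{1-o(1)},\qquad N^{1/2}\ll\bar\mu(N)\ll N^{1-c}$$

for some $c>0$. In base $\ell=2^ab$, with $b>1$ odd, their complexity is $N^{\log b/\log\ell-o(1)}$.

For words with $\delta>0$ we have not determined, in general, the exact exponent of the co-complexity, nor that of the complexity in the tame case.

## References

[1] J.-P. Allouche and J. Shallit. *Automatic Sequences*. Cambridge UP, 2003.

[2] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.*, 45(2):204–232, 1992.

[3] Yu. F. Bilu. The many faces of the subspace theorem. *Astérisque*, 317:1–38, 2008.

[4] J. Byszewski, J. Konieczny, and C. Müllner. Gowers norms for automatic sequences. *Discrete Analysis*, 2023:4.

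[5] A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. *Math. Systems Theory*, 3:186–192, 1969.

[6] M. Drmota and L. Spiegelhofer. The joint distribution of binary and ternary digit sums. arXiv:2501.00850, 2025.

[7] M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*, volume 1651 of *Lecture Notes in Mathematics*. Springer, 1997.

[8] B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Ann. of Math.*, 161(1):397–488, 2005.

[9] K. Klouda and Š. Starosta. An algorithm for enumerating all infinite repetitions in a D0L-system. *J. Discrete Algorithms*, 33:130–138, 2015.

[10] J. Konieczny and C. Müllner. Arithmetical subword complexity of automatic sequences. arXiv:2309.03180, 2023.

[11] L. Mérai and A. Winterhof. On the $N$th linear complexity of automatic sequences. arXiv:1711.10764, 2017.

[12] L. Mol, N. Rampersad, J. Shallit, and M. Stipulanti. Cobham's theorem and automaticity. arXiv:1809.00679, 2018.

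[13] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[14] J. Shallit. Automaticity IV: sequences, sets, and diversity. *J. Théor. Nombres Bordeaux*, 8(2):347–367, 1996.

[15] L. Spiegelhofer. The level of distribution of the Thue-Morse sequence. *Compositio Math.*, 156(12):2560–2587, 2020.

[16] K. Sutner and S. Tetruashvili. Inferring automatic sequences. Manuscript.

[17] A. Szilard, S. Yu, K. Zhang, and J. Shallit. Characterizing regular languages with polynomial densities. In *Mathematical Foundations of Computer Science*, volume 629 of *Lecture Notes in Computer Science*, pages 494–503. Springer, 1992.
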